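# A short proof and a correction of the stability theorem for the KDE filtration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shin, Kim, Rinaldo and Wasserman [2017] estimate the persistent homology of a smoothed density by filtering a Čech or Rips complex with a kernel density estimator (KDE). Their confidence sets rest on one theorem, which bounds the bottleneck error for both complexes. We prove the Čech bound at full strength with two explicit maps and three straight-line homotopies. No nerve theorem, triangulation or subdivision is used. The Rips bound cannot be proved as stated, because it is false in every homological degree $k\ge2$ and every ambient dimension $d\ge2$. In our counterexample, the coverage of the Rips confidence set tends to zero. The same short argument proves the Rips bound, with a smaller constant, for all other pairs $(d,k)$. It also proves it for all pairs under a condition on the radii that is sharp for equal radii in the plane.

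## 1 Introduction

The clusters, loops and voids of a distribution can be read from the upper level sets of its density, and persistent homology records the range of levels over which each of them exists. Fasy et al. [2014] built confidence sets for this summary from a KDE evaluated on a grid. Bobrowski et al. [2014] worked instead with complexes on the sample points. Shin et al. [2017] combined the two ideas. In the notation of Sections 2 and 3, their main result (Theorem 5) asserts that, whenever all radii $r_i$ are at least the bandwidth $h$,

$$d_B\big(\mathrm{PH}^{C}_k(\widehat p_h,r),\mathrm{PH}_k(p_h)\big)\le\|\widehat p_h-p_h\|_\infty+\widehat c_r, \tag{1}$$

$$d_B\big(\mathrm{PH}^{R}_k(\widehat p_h,r),\mathrm{PH}_k(p_h)\big)\le\|\widehat p_h-p_h\|_\infty+\widehat c_{2r}. \tag{2}$$

Their argument triangulates the ambient space and follows the maps of a nerve theorem through eight diagrams. The shortest earlier route to (1) that we know compares the level sets with unions of balls and then invokes a functorial nerve theorem [Chazal and Oudot, 2008, Bauer et al., 2023]. The work then lies in that theorem. Its elementary proof for closed convex sets [Bauer et al., 2023, Section 3] subdivides the nerve, chooses a point in every intersection, and compares the cover with the cover by barycentric stars.

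Rips complexes are harder to handle. Chazal et al. [2011] use a nested pair of them. Oudot and Waas [2026] show that one complex suffices for Lipschitz functions on well-sampled spaces of curvature bounded above, using metric thickenings and subdivisions. Without a filtration, Attali et al. [2013] and Kim et al. [2020] recover homotopy types from one Rips complex, and Wang and Zhou [2026] prove contractibility for dense subsets of normed spaces. All of these need sampling conditions beyond the covering that $r_i\ge h$ provides.

The goal of this paper is to compare the complex with the level sets directly. We map the complex to $\mathbb R^d$ affinely and come back by a partition of unity. The step that usually calls for subdivision is to deform this round trip to the identity. We do it with two line segments, by reweighting barycentric coordinates. The only outside results needed are the algebraic stability of persistence diagrams, which the original proof also uses, and textbook facts.

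This proves (1) exactly as stated. We do not prove (2) in full, since it is false: under its stated hypotheses, **(2) is valid if and only if $d=1$ or $k\le1$**. We prove both directions and give a corrected statement for all degrees.

Several ingredients are known.

- The partition-of-unity map is classical, as is the slight enlargement of closed sets needed to define it; see Bauer et al. [2023].
- Affine projections and linear homotopies are used for metric thickenings by Adams and Mirth [2019]. Reweighting by a cutoff function appears in that setting in Adams et al. [2023].
- Lemma 5 is a form of the variance argument behind Jung's theorem; compare Attali et al. [2013] and Kim et al. [2020, Lemma 16].
- For equal radii, our condition on the radii matches the threshold of Wang and Zhou [2026].
- Cross-polytopes in planar Rips complexes appear in Chambers et al. [2010].

Our contributions are the direct interleaving built from these ingredients and the counterexample.

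### 1.1 Notation

We write $\mathcal B(x,a)$ for the closed ball in $\mathbb R^d$ with center $x$ and radius $a$. We put $a_+=\max(a,0)$ and $\|f\|_\infty=\sup_x|f(x)|$. Let $\Delta$ be the set of probability vectors indexed by $[n]=\{1,\dots,n\}$, and let $\operatorname{supp}t=\{i:t_i>0\}$. For a nonzero vector $z\in[0,\infty)^n$, let $N(z)=z/\sum_iz_i\in\Delta$. Homology is singular, with coefficients in $\mathbb Z_2$.

## 2 Background

We recall only what is needed below. A full account is in Edelsbrunner and Harer [2010].

### 2.1 Complexes on point clouds

Fix points $X_1,\dots,X_n\in\mathbb R^d$ and positive radii $r=(r_1,\dots,r_n)$.

**Definition 1.** The *Čech complex* $C$ consists of the sets $\sigma\subset[n]$ for which the balls $\mathcal B(X_i,r_i)$, $i\in\sigma$, have a common point. The *Rips complex* $R$ consists of the sets $\sigma$ with $\|X_i-X_j\|\le r_i+r_j$ for all $i,j\in\sigma$.

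Thus $C\subset R$, and the two have the same vertices and edges. We identify a complex $S$ on $[n]$ with the space $\{t\in\Delta:\operatorname{supp}t\in S\}$.

### 2.2 Persistent homology

A *filtration* is a family of spaces $\{Y_L\}_{L\in\mathbb R}$ that grows as $L$ decreases. Its $k$-th *persistence diagram* lists the levels at which classes of $H_k(Y_L)$ are born and die. The *bottleneck distance* $d_B$ between two diagrams is the infimum of the $\epsilon$ for which they can be matched with every point moved by at most $\epsilon$ in the maximum norm. Points may be matched to the diagonal. Appendix A states the stability theorem that we use to bound $d_B$.

## 3 Definitions and statistical model

We keep the model of Shin et al. [2017]. The points $X_1,\dots,X_n$ are drawn independently from a density $p$ on $\mathbb R^d$.

**Assumption 1.** The density $p$ is bounded and has bounded support. The homology groups of its upper level sets have finite rank.

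**Assumption 2.** The kernel $K$ is nonnegative, vanishes outside $\mathcal B(0,1)$, and has integral one.

For $h>0$, define

$$\widehat p_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad p_h=\mathbb E\,\widehat p_h,\qquad D_L=\{x:p_h(x)\ge L\}.$$

The function $p_h$ has compact support. It is continuous, being the convolution of a bounded function with an integrable one. The target $\mathrm{PH}_k(p_h)$ is the $k$-th diagram of $\{D_L\}$.

For $S\in\{C,R\}$ and $L>0$, let $S_L$ be the subcomplex of $S$ induced on $\{i:\widehat p_h(X_i)\ge L\}$. For $L\le0$, Shin et al. replace the sample by the whole of $\mathbb R^d$. We represent this contractible stage by $S_L=\Delta$. The estimator $\mathrm{PH}^S_k(\widehat p_h,r)$ is the $k$-th diagram of $\{S_L\}$.

Finally, for any vector of radii $\rho$, put

$$\widehat c_\rho=\max_i\ \sup_{x\in\mathcal B(X_i,\rho_i)}|\widehat p_h(x)-\widehat p_h(X_i)|.$$

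## 4 Confidence sets for the filtrations on Čech and Rips complexes

We first state the deterministic bounds and then derive the confidence sets. Proofs are in Appendix B. Let $\vartheta=\sqrt{2d/(d+1)}$, so that $1\le\vartheta<\sqrt2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r_i\ge h$ for all $i$.*

*(a) The Čech bound (1) holds for every $k$.*

*(b) The Rips bound*

$$d_B\big(\mathrm{PH}^{R}_k(\widehat p_h,r),\mathrm{PH}_k(p_h)\big)\le\|\widehat p_h-p_h\|_\infty+\widehat c_{\vartheta r} \tag{3}$$

*holds for $k\le1$. It holds for every $k$ if*

$$\min_ir_i\ge h+(\vartheta-1)\max_ir_i. \tag{4}$$

Since $\widehat c_{\vartheta r}\le\widehat c_{\sqrt2r}\le\widehat c_{2r}$, the bound (3) implies (2), and also the refinement for equal radii in Remark 7 of Shin et al. Condition (4) is automatic when $d=1$. For a common radius $r$ it reads $r\ge h/(2-\vartheta)$, so $r\ge1.71h$ suffices in every dimension.

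Let $\widehat p_h^{\,1},\dots,\widehat p_h^{\,B}$ be the KDEs of $B$ bootstrap samples. For $\alpha\in(0,1)$, let $\widehat q_\alpha$ be the least $q$ such that at most $\alpha B$ of the numbers $\|\widehat p_h^{\,b}-\widehat p_h\|_\infty$ exceed $q$. This is $\widehat z_\alpha/\sqrt{nh^d}$ in the notation of Shin et al.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $n$,*

$$\mathbb P\Big(d_B\big(\mathrm{PH}^{C}_k(\widehat p_h,r),\mathrm{PH}_k(p_h)\big)\le\widehat q_\alpha+\widehat c_r\ \text{ for all }k\Big)\ge\mathbb P\big(\|\widehat p_h-p_h\|_\infty\le\widehat q_\alpha\big).$$

*The same holds with $R$ and $\widehat c_{\vartheta r}$ in place of $C$ and $\widehat c_r$, for the degrees covered by Theorem 1(b).*

The right side is the coverage of the ordinary bootstrap band for $p_h$. Shin et al. take it to be $1-\alpha+O(n^{-1/2})$, citing Fasy et al. [2014, Theorem 12]. We do not revisit that estimate. Whenever it applies, Theorem 2 gives their Theorem 6 for the Čech complex, and for the Rips complex in the cases above.

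## 5 Examples

The restrictions in Theorem 1(b) cannot be dropped, even when every radius equals the bandwidth.

**Theorem 3.** *Let $d\ge2$, $k\ge2$ and $h>0$, and let all radii equal a number $r$. Suppose that $r=h$, or that $k=2$ and $h\le r<h/(2-2/\sqrt3)$. Then there are a density $p$ and a Lipschitz kernel $K$, satisfying Assumptions 1 and 2 and not depending on $n$, such that for each $\alpha\in(0,1)$,*

$$\mathbb P\Big(d_B\big(\mathrm{PH}^{R}_k(\widehat p_h,r),\mathrm{PH}_k(p_h)\big)>\max\{\|\widehat p_h-p_h\|_\infty,\widehat q_\alpha\}+\widehat c_{2r}\Big)\longrightarrow1 .$$

So the Rips parts of Theorems 5 and 6 of Shin et al. both fail. Since $\vartheta=2/\sqrt3$ when $d=2$, the theorem also shows that (4) is sharp for equal radii in the plane.

To picture the example, take $d=k=2$ and $h=r=1.1$. The vertices of a regular hexagon of circumradius $1.25$ have an octahedral sphere as their Rips complex. Overlay a triangular lattice of covering radius $1$, placed so that one face of the octahedron lies in no tetrahedron. The sphere then cannot bound at any positive level. Yet the lattice is fine enough to carry a slowly varying KDE, so the error allowed by (2) is small compared with the lifetime of this spurious class.

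The original proof breaks at its diagram (31). There, a cycle of the Čech complex with radii $2r$ is treated, after subdivision, as a cycle of the Čech complex with radii $r$. Subdivision gives no such inclusion. The numerical examples of Shin et al. concern degrees $0$ and $1$, where Theorem 1 confirms their bound.

## 6 Conclusions

An affine map and a partition of unity interleave the Čech filtration with the level sets of the smoothed density. They do the same for the Rips filtration in degrees $0$ and $1$, and in all degrees under (4). Without a condition of this kind, the Rips confidence set can certify a feature that does not exist.

Two questions remain. We have not shown that (4) is sharp for $d\ge3$ or for unequal radii. Also, the kernel in Theorem 3 is adapted to a lattice, and a particular standard kernel might allow a weaker condition.

## A Stability theorem for persistence modules

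A *persistence module* is a family of vector spaces $F_L$ with compatible linear *structure maps* $F_L\to F_{L'}$ for $L\ge L'$. It is *q-tame* if these maps have finite rank whenever $L>L'$. An *$\epsilon$-interleaving* of $F$ and $G$ consists of maps $F_L\to G_{L-\epsilon}$ and $G_L\to F_{L-\epsilon}$ that commute with the structure maps, and whose composites are the structure maps $F_L\to F_{L-2\epsilon}$ and $G_L\to G_{L-2\epsilon}$.

**Theorem 4** (algebraic stability; Chazal et al. [2009, 2016]). *A q-tame module has a well-defined persistence diagram. The diagrams of two $\epsilon$-interleaved q-tame modules are at bottleneck distance at most $\epsilon$.*

The modules $H_k(S_L)$ are q-tame because the complexes are finite. So is $H_k(D_L)$. Indeed, for $L>L'>0$ the compact set $D_L$ lies in the interior of $D_{L'}$, so the inclusion factors through a finite union of grid cubes. For $L'\le0$ we have $D_{L'}=\mathbb R^d$.

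## B Proofs

Define $\psi:\Delta\to\mathbb R^d$ by $\psi(t)=\sum_it_iX_i$.

**Lemma 5.** *If $t\in C$, then $\psi(t)\in\mathcal B(X_i,r_i)$ for some $i\in\operatorname{supp}t$. If $t\in R$, then $\psi(t)\in\mathcal B(X_i,\vartheta r_i)$ for some $i\in\operatorname{supp}t$.*

*Proof.* Put $y=\psi(t)$. If $t\in C$, let $x$ be a common point of the balls indexed by $\operatorname{supp}t$. The mean minimizes the mean squared distance, so

$$\sum_it_i\|X_i-y\|^2\le\sum_it_i\|X_i-x\|^2\le\sum_it_ir_i^2 .$$

If $t\in R$, Carathéodory's theorem lets us shrink $\operatorname{supp}t$ to at most $d+1$ indices without changing $y$. Two uses of the Cauchy–Schwarz inequality then give

$$\begin{aligned}\sum_it_i\|X_i-y\|^2&=\tfrac12\sum_{i\ne j}t_it_j\|X_i-X_j\|^2\le\tfrac12\sum_{i\ne j}t_it_j(r_i+r_j)^2\\&=\sum_it_ir_i^2+\Big(\sum_it_ir_i\Big)^2-2\sum_i(t_ir_i)^2\\&\le\sum_it_ir_i^2+\frac{d-1}{d+1}\Big(\sum_it_ir_i\Big)^2\le\vartheta^2\sum_it_ir_i^2 .\end{aligned}$$

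In both cases, the inequality between the averages must hold for at least one index with $t_i>0$. □

### Proof of Theorem 1

Steps 1–3 treat two cases together: $(S,\rho)=(C,r)$, and $(S,\rho)=(R,\vartheta r)$ under condition (4). Fix any $\epsilon>\|\widehat p_h-p_h\|_\infty+\widehat c_\rho$. If the right side is infinite, there is nothing to prove.

**(Step 1) The balls.** For now let $U_i=\mathcal B(X_i,\rho_i)$ and $V_i=\mathcal B(X_i,h)\subset U_i$. They have three properties.

- **(A)** $|p_h-\widehat p_h(X_i)|<\epsilon$ on $U_i$.
- **(B)** The $V_j$ cover $D_\epsilon$.
- **(C)** For every $y\in\mathbb R^d$ and every simplex $\sigma\in S$, possibly empty, the set $\{i\in\sigma:y\in U_i\}\cup\{j:y\in V_j\}$ is a simplex of $S$.

Property (A) follows from the choice of $\epsilon$. Property (B) holds because $\widehat p_h$ is positive on $D_\epsilon$ and vanishes outside $\bigcup_jV_j$. For (C) in the Čech case, $y$ is itself a common point. In the Rips case, two indices from the same part of the union are adjacent, and a mixed pair satisfies $\|X_i-X_j\|\le\vartheta r_i+h\le r_i+r_j$ by (4).

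Now replace $U_i$ and $V_i$ by the concentric *open* balls of radii $\rho_i+\delta$ and $h+\delta$. For small $\delta>0$ the three properties survive. For (A), use compactness and the continuity of $p_h$. For (C), compactness shows that each of the finitely many subfamilies of the closed balls with empty intersection keeps an empty intersection. Put

$$u_i(x)=(\rho_i+\delta-\|x-X_i\|)_+,\qquad v_i(x)=(h+\delta-\|x-X_i\|)_+ .$$

These functions are positive exactly on $U_i$ and $V_i$, respectively.

**(Step 2) The two maps.** Define $\phi:\mathbb R^d\to\Delta$ by

$$\phi(x)=N\Big(\big(v_j(x)+(\epsilon-p_h(x))_+\big)_{j\in[n]}\Big).$$

By (B) the vector being normalized is never zero, so $\phi$ is continuous. For $x\in D_\epsilon$ we have $\operatorname{supp}\phi(x)=\{j:x\in V_j\}$, which is a simplex of $S$ by (C). We claim that for all $L$,

$$\phi(D_L)\subset S_{L-\epsilon},\qquad\psi(S_L)\subset D_{L-\epsilon}. \tag{5}$$

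For $L\le\epsilon$ the targets are all of $\Delta$ and $\mathbb R^d$. For $L>\epsilon$, the first inclusion follows from (A), and the second from Lemma 5 and (A).

**(Step 3) The three segments.** We show that $\psi\phi:D_L\to D_{L-2\epsilon}$ and $\phi\psi:S_L\to S_{L-2\epsilon}$ are homotopic to the inclusions. For $L\le2\epsilon$ the targets are convex, so assume $L>2\epsilon$.

Let $x\in D_L$. By Lemma 5, $\psi\phi(x)\in U_i$ for some $i\in\operatorname{supp}\phi(x)$. For this $i$ we also have $x\in V_i\subset U_i$. So the segment from $x$ to $\psi\phi(x)$ lies in $U_i$, and $U_i\subset D_{L-2\epsilon}$ by (A). This is the first homotopy.

Let $t\in S_L$ and $y=\psi(t)$, so that $y\in D_{L-\epsilon}\subset D_\epsilon$. Reweight $t$ by setting

$$w(t)=N\big((t_i\,u_i(y))_{i\in[n]}\big).$$

By Lemma 5 the vector being normalized is nonzero, so $w$ is continuous. Move along the two segments

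$$t\ \longrightarrow\ w(t)\ \longrightarrow\ \phi(y).$$

The first stays in the simplex $\operatorname{supp}t$. The second is supported on

$$\{i\in\operatorname{supp}t:y\in U_i\}\cup\{j:y\in V_j\}.$$

This is a simplex of $S$ by (C), and its vertices lie in $S_{L-\epsilon}$ by (5). This is the second homotopy.

The maps $\phi$ and $\psi$ do not depend on $L$, so they commute with the inclusions. They therefore induce an $\epsilon$-interleaving in every degree. Apply Theorem 4 and let $\epsilon$ decrease to $\|\widehat p_h-p_h\|_\infty+\widehat c_\rho$. This proves (a), and (b) under condition (4).

**(Step 4) Rips complexes in degrees $k\le1$.** Take $\epsilon>\|\widehat p_h-p_h\|_\infty+\widehat c_{\vartheta r}$, and construct $\phi$ for the Čech complex with this $\epsilon$. Then $\phi(D_L)\subset C_{L-\epsilon}\subset R_{L-\epsilon}$, and Lemma 5 gives $\psi(R_L)\subset D_{L-\epsilon}$.

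The first homotopy of Step 3 is unchanged. The second shows that $\phi\psi$ and the inclusion $R_L\to R_{L-2\epsilon}$ agree on all homology classes that come from $C_L$. For $k\le1$ every class of $H_k(R_L)$ does, because $C_L$ contains the $1$-skeleton of $R_L$. So we again have an $\epsilon$-interleaving, and (3) follows. □

### Proof of Theorem 2

Apply Theorem 1 on the event $\|\widehat p_h-p_h\|_\infty\le\widehat q_\alpha$. □

### Proof of Theorem 3

**(Step 1) A maximal simplex.** Choose pairwise non-parallel unit vectors $\omega_0,\dots,\omega_k\in\mathbb R^2\subset\mathbb R^d$ with $\omega_0+\omega_1+\omega_2=0$. Let $\mu$ be the largest of the numbers $\|\omega_i\pm\omega_j\|$ with $i\ne j$. Then $\sqrt3\le\mu<2$, and $\mu=\sqrt3$ if $k=2$.

Either hypothesis of the theorem gives $(2-2/\mu)r<h$. The claim is invariant under rescaling of space, so we may assume $(2-2/\mu)r<1<h$. We can then choose $s$ with

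$$\mu s<2r<1+s. \tag{6}$$

These inequalities imply $1<h\le r<1.2$ and $r<s<1.4$. Define

$$O=\{\pm s\omega_j:0\le j\le k\},\qquad T=\{-s\omega_j:0\le j\le k\},$$

$$\Lambda=\{a_0\omega_0+a_1\omega_1+a_2\omega_2:\ a_j\in\mathbb Z,\ a_0+a_1+a_2=1\}\times(\gamma\mathbb Z)^{d-2}.$$

The planar factor of $\Lambda$ is the vertex set of a tiling by equilateral triangles of circumradius $1$. Since $h>1$, we can fix $\gamma>0$ so small that every point of $\mathbb R^d$ is at distance less than $h$ from $\Lambda$.

Non-antipodal points of $O$ are at distance at most $\mu s<2r$. So $T$ is a simplex of the Rips complex on $\Lambda\cup O$ with radius $r$. We claim that it is maximal. A point $s\omega_j$ is at distance $2s>2r$ from $-s\omega_j$. A point $z\in\Lambda$ has $a_j\ge1$ for some $j\le2$, and then

$$\|z+s\omega_j\|\ge\langle z,\omega_j\rangle+s=\frac{3a_j-1}2+s\ge1+s>2r .$$

**(Step 2) The kernel and the density.** The set $\Lambda_0=\Lambda-\omega_0$ is a lattice. Put

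$$\kappa(x)=\frac{(h-\|x\|)_+}{\sum_{z\in\Lambda_0}(h-\|x-z\|)_+},\qquad A=\int\kappa,\qquad K(x)=\frac{h^d\kappa(hx)}A .$$

The denominator of $\kappa$ is positive, Lipschitz and $\Lambda_0$-periodic. Hence $K$ is Lipschitz and satisfies Assumption 2. Moreover $0\le\kappa\le1$, and $\sum_{z\in\Lambda}\kappa(x-z)=1$ for all $x$.

Let $F(x)=(40-\|x\|)_+$, and consider the measure

$$\nu=\sum_{z\in\Lambda}F(z)\delta_z+\frac1{|O|}\sum_{z\in O}\delta_z .$$

Let $Z$ be its support, which is finite, and let $M$ be its total mass. Choose $\eta\in(0,1/2)$ so small that:

- the balls $\mathcal B(z,\eta)$, $z\in Z$, are disjoint;
- $\mu s+2\eta\le2r$;
- no distance between points of $Z$ lies in $(2r,2r+2\eta]$.

Let $p$ be the convolution of $\nu/M$ with the uniform density on $\mathcal B(0,\eta)$. Its upper level sets at positive levels are finite disjoint unions of balls, so Assumption 1 holds.

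The sum $\sum_{z\in\Lambda}F(z)\kappa(x-z)$ is an average of values of the $1$-Lipschitz function $F$ at points within $h$ of $x$. The points of $O$ add at most $1$ to $\kappa*\nu$. With $\beta=1/(AM)$, we obtain

$$\|p_h-\beta F\|_\infty\le(h+1+\eta)\beta\le3\beta. \tag{7}$$

The upper level sets of $\beta F$ are convex or empty, and by (7) they are $3\beta$-interleaved with those of $p_h$. By Theorem 4, $\mathrm{PH}_k(p_h)$ is within $3\beta$ of the empty diagram.

**(Step 3) A likely event.** Let $E_n$ be the event that every ball $\mathcal B(z,\eta)$, $z\in O$, contains a sample point, that $\|\widehat p_h-p_h\|_\infty\le\beta$, and that $\widehat q_\alpha\le\beta$. We check that $\mathbb P(E_n)\to1$.

Each of these balls has positive probability. The functions $\widehat p_h-p_h$ and $\widehat p_h^{\,1}-\widehat p_h$ have mean zero and variance $O(1/n)$ at each point. They also have a Lipschitz constant and a compact supporting set that do not depend on $n$. Chebyshev's inequality on a finite net shows that their supremum norms tend to zero in probability. Finally, for any $B$, Markov's inequality gives

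$$\mathbb P(\widehat q_\alpha>\beta)\le\alpha^{-1}\,\mathbb P\big(\|\widehat p_h^{\,1}-\widehat p_h\|_\infty>\beta\big)\to0 .$$

On $E_n$, (7) gives $\|\widehat p_h-\beta F\|_\infty\le4\beta$. Therefore

$$\max\{\|\widehat p_h-p_h\|_\infty,\widehat q_\alpha\}+\widehat c_{2r}\le\beta+(2r+8)\beta<12\beta. \tag{8}$$

**(Step 4) The spurious class.** On $E_n$, pick one sample point within $\eta$ of each point of $O$. These points have norm less than $2$, so $\widehat p_h\ge34\beta$ at each of them. Every choice of one sign for each $j\in\{0,\dots,k\}$ gives a $k$-simplex of $R_{34\beta}$, because $\mu s+2\eta\le2r$. The sum $\zeta$ of these $2^{k+1}$ simplices is a cycle, since each $(k-1)$-face occurs twice.

Send each sample point to the center $z\in Z$ of the ball that contains it. By the last condition on $\eta$, this is a simplicial map from $R$ to the Rips complex on $Z$. The image of $\zeta$ contains $T$ with coefficient one. Since $T$ is maximal, it occurs in no boundary. Hence $\zeta$ is not a boundary in $R$, and so it is nonzero in $H_k(R_L)$ for all $0<L\le34\beta$.

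The diagram $\mathrm{PH}^R_k(\widehat p_h,r)$ thus has a point with lifetime at least $34\beta$, whatever convention is used for $L\le0$. Its distance from the empty diagram is at least $17\beta$. By Step 2, on $E_n$,

$$d_B\big(\mathrm{PH}^R_k(\widehat p_h,r),\mathrm{PH}_k(p_h)\big)\ge17\beta-3\beta=14\beta .$$

Together with (8), this proves the theorem. □
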